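\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vcsp}{VCSP}
\DeclareMathOperator{\wpol}{wPol}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\lp}{lp}
\DeclareMathOperator{\eq}{eq}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Linear Programming versus NP-Hardness for\\
Discrete, Locally Bounded Finite-Valued CSPs\\ over Arbitrary Domains}
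\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Gamma$ be a valued constraint language over an arbitrary set, each of whose
cost functions takes finitely many real values. We show that either a natural
linear programming relaxation is exact for $\Gamma$, or the optimum is NP-hard to
approximate, and we characterise the first case by local symmetric weighted
polymorphisms. No assumption on automorphisms, topology or arities is made. The
result extends to unbounded languages that are discrete and locally bounded.
Exactness gives a polynomial-time algorithm if the domain can be sampled
efficiently, but not in general: every decision problem is polynomial-time Turing
equivalent to the VCSP of a $\{0,1,2\}$-valued language with an exact relaxation,
and these languages can all be chosen with the same weighted polymorphisms.
\end{abstract}

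\section{Introduction}

A \emph{valued constraint satisfaction problem (VCSP)} asks for the minimum of a
sum of cost functions, each applied to a few variables. The cost functions come
from a fixed set $\Gamma$, the \emph{language}, and are defined over a fixed
domain. The language is \emph{finite-valued} if no cost is infinite. Cut problems
arise in this way from finite domains, whereas feedback arc set and correlation
clustering need infinite ones.

For finite domains, Thapper and \v{Z}ivn\'y~\cite{TZ} proved that a single method
accounts for all tractable finite-valued languages: either the basic linear
programming relaxation computes the optimum, or the problem is NP-hard. The
relaxation is exact precisely when there are symmetric fractional polymorphisms of
all arities~\cite{KTZ}.

For infinite domains, the published results need additional structure. Sufficient
conditions for tractability are known for languages whose domain can be
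sampled~\cite{BMV,VZ}. An algebraic theory has been developed for languages with an
oligomorphic automorphism group~\cite{BSL}, and dichotomies are known for temporal
languages~\cite{BBS} and for the resilience of digraph queries~\cite{BS}. A general
classification has been considered out of reach (see~\cite[Section~1]{BBS}), because
classical CSPs over infinite domains realise every complexity~\cite{BG}. Schneider
and Viola~\cite{SV} studied finite-valued languages over arbitrary sets. They
described the cost functions improved by the weighted polymorphisms of such a
language, and asked whether the algebraic classification of computational
complexity carries over to this setting.

We show that one part of the finite-domain theory carries over and another does
not. Our main result (Theorem~\ref{thm:main}) applies to every language, over any
set, whose cost functions have finite range. More generally, it applies to
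\emph{discrete, locally bounded} languages (Definition~\ref{def:tame}), which
include many unbounded integer-valued ones. For these languages, either the
relaxation by local marginals is exact, or approximating the optimum is NP-hard.
The border is described by a local form of symmetric weighted polymorphisms.

Over an infinite domain the relaxation is an infinite linear program, so exactness
is not yet an algorithm. For finite rational-valued languages as above that can be
sampled efficiently, we obtain a dichotomy between P and NP-hard
(Corollary~\ref{cor:sampling}). Some hypothesis of this kind is necessary. We
construct $\{0,1,2\}$-valued languages with exact relaxations and identical weighted
polymorphisms whose VCSPs realise every polynomial-time Turing degree
(Theorem~\ref{thm:universal}). Thus weighted polymorphisms in the sense of~\cite{SV}
do not determine the complexity of finite-valued CSPs.

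The proof replaces domain elements by certain limits of optimal solutions, which we
call types. Its main step shows that, unless the problem is hard, pairwise
compatible types can be realised simultaneously. Several ingredients have
predecessors. The study of two-element optimal sets and of the signs of their
interactions comes from the finite-domain classifications~\cite{KZ,HKP,TZ}, and the
cancellation in Proposition~\ref{prop:invariant} is modelled on an argument
of~\cite{TZ}. Turning rational marginals into tuples is standard~\cite{KTZ}. The
hardness proof is a long-code reduction of the kind used in~\cite{BBKO}, and its
comparison of edges and diagonals of a cube is borrowed from the theory of metric
type~\cite{BMW}. The languages of Theorem~\ref{thm:universal} are built from the
$k$-submodular relaxations of Iwata, Wahlstr\"om and Yoshida~\cite{IWY}.

\section{Preliminaries and Notation}

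Throughout, $D$ is a non-empty set, $\N=\{0,1,\dots\}$, $[n]=\{1,\dots,n\}$, and
$\Z_N=\Z/N\Z$.

\subsection{Valued Constraint Satisfaction Problems}

A \emph{cost function} is a map $\gamma\colon D^r\to\R$ with $r\geq1$, and a
\emph{language} $\Gamma$ is a set of cost functions. An \emph{atom} is a term
$\alpha=\gamma(v_1,\dots,v_r)$, where $\gamma\in\Gamma$ and the $v_i$ are variables.
Its \emph{scope} is the set $\{v_1,\dots,v_r\}$. An \emph{expression} is a formal sum
\begin{equation}\label{eq:expression}
\phi=\sum_{i=1}^m w_i\alpha_i+c
\end{equation}
of distinct atoms with real weights $w_i>0$ and a constant $c\in\R$. We write
$\phi(s)$ for its value under an assignment $s$ of elements of $D$ to the variables,
and put $\opt(\phi)=\inf_s\phi(s)$.

An \emph{instance} is a finite sum of atoms, with repetitions allowed. For finite
$\Gamma$, the problem $\vcsp(\Gamma)$ is to decide, given an instance $\phi$ and a
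rational threshold, whether $\opt(\phi)$ is smaller than the threshold.

\subsection{Expressive Power}

A function is \emph{expressible} in $\Gamma$ if it is obtained from an expression by
taking the infimum over some of the variables, which we call \emph{auxiliary}.

\begin{definition}\label{def:tame}
A function is \emph{discrete} if, for every $b\in\R$, it takes only finitely many
values below $b$. A language is \emph{discrete} if all its cost functions are. It is
\emph{locally bounded} if there is an expressible $\beta\colon D^2\to\R$ such that,
for every $b\in\R$, each $\gamma\in\Gamma$ of arity $r$ is bounded on
\[
\{(a_1,\dots,a_r)\in D^r\mid \exists c\in D\ \forall i\colon\ \beta(c,a_i)\leq b\}.
\]
\end{definition}

\begin{remark}
The following languages are discrete and locally bounded.
\begin{enumerate}
\item Every language whose cost functions have finite range (take $\beta=0$).
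\item Every $\N$-valued language containing a unary function with finite sublevel
sets.
\item Every translation-invariant $\N$-valued language on $\Z^n$ containing
$\lVert x-y\rVert_1$.
\item Every language of $\N$-valued Lipschitz functions on a connected graph that
contains the distance to some vertex.
\end{enumerate}
\end{remark}

If $\Gamma$ is discrete, then so is every expressible function. Hence all the
infima above are attained, and the minimum of an expressible function is separated
from its other values by a positive gap. We use these facts without further mention.

\subsection{The Linear Programming Relaxation}

Let $\phi$ be as in~\eqref{eq:expression}, and let $S_i$ be the scope of $\alpha_i$.
A \emph{fractional solution} consists of finitely supported probability
distributions $\mu_i$ on $D^{S_i}$ such that $\mu_i$ and $\mu_j$ have the same
marginal on $S_i\cap S_j$ for all $i,j$. Its cost is
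$\sum_i w_i\,\mathbb E_{\mu_i}[\alpha_i]+c$. The infimum of these costs is denoted by
$\lp(\phi)$. Clearly $\lp(\phi)\leq\opt(\phi)$. If any two scopes share at most one
variable, this is the basic linear programming relaxation.

\section{Local Weighted Polymorphisms}

Let $V$ be a finite set of variables and let $A\subseteq D$ be finite. A $k$-ary
\emph{local operation} is a family $f=(f_v)_{v\in V}$ of maps $f_v\colon A^k\to D$.
It sends assignments $s^1,\dots,s^k\in A^V$ to the assignment
$f(s^1,\dots,s^k)\colon v\mapsto f_v(s^1(v),\dots,s^k(v))$.

\begin{definition}\label{def:local}
A language $\Gamma$ has \emph{local symmetric weighted polymorphisms} if, for all
$k\geq 2$, all finite $V$ and $A$, and every finite set $\mathcal A$ of atoms with
variables in $V$, there is a finitely supported probability distribution $\omega$ on
$k$-ary local operations such that, for all $\alpha\in\mathcal A$ and
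$s^1,\dots,s^k\in A^V$,
\begin{enumerate}
\item[(i)] $\sum_f\omega(f)\,\alpha(f(s^1,\dots,s^k))\leq\frac1k\sum_{j}\alpha(s^j)$,
and
\item[(ii)] for every $f$ in the support of $\omega$, the number
$\alpha(f(s^1,\dots,s^k))$ does not depend on the order of $s^1,\dots,s^k$.
\end{enumerate}
\end{definition}

Condition~(i) is the inequality defining weighted polymorphisms, with weight $-1/k$
on each projection. In~(ii) only the costs are required to be symmetric, not the
operations. The next notion describes the obstruction.

\begin{definition}\label{def:rotation}
A \emph{rotation} of an expression $\phi$ is a permutation $\sigma$ of its variables
such that
\begin{itemize}
\item $\sigma$ permutes the atoms of $\phi$ and preserves their weights,
\item for some $N\geq2$, every cycle of $\sigma$ has length $1$ or $N$, and
\item no scope contains two distinct variables from the same cycle.
\end{itemize}
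We write $\sigma s$ for the assignment $s\circ\sigma$, and call $s$ \emph{balanced}
if $\alpha(\sigma s)=\alpha(s)$ for every atom $\alpha$ of $\phi$. The language
$\Gamma$ \emph{breaks symmetry} if some expression has a rotation for which no
optimal assignment is balanced.
\end{definition}

For example, the language of \textsc{Max-Cut} breaks symmetry: rotate a cycle of
length nine by three steps. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a discrete, locally bounded language over an arbitrary set; for
instance, any language whose cost functions have finite range. The following are
equivalent.
\begin{enumerate}
\item[$(1)$] $\lp(\phi)=\opt(\phi)$ for every instance $\phi$.
\item[$(2)$] $\Gamma$ has local symmetric weighted polymorphisms.
\item[$(3)$] $\Gamma$ does not break symmetry.
\end{enumerate}
If these conditions fail, then $\vcsp(\Gamma')$ is NP-hard for some finite
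$\Gamma'\subseteq\Gamma$. Moreover, there is then an $\varepsilon>0$ such that it is
NP-hard to approximate the optimum of $\Gamma'$-instances with $m$ summands within
an additive error of $\varepsilon m$.
\end{theorem}

\begin{remark}\label{rem:sharp}
Two features of the theorem are necessary, unless $\mathrm P=\mathrm{NP}$.
\begin{enumerate}
\item Discreteness cannot be dropped, even for bounded languages. Let $(D,d)$ be the
disjoint union of all finite rational metric spaces of diameter at most $1$, with
distance $1$ between different parts. Then $\vcsp(\{d,1-d\})$ is a linear program
over pseudometrics, so it is in P. Yet $d(x,y)+d(y,z)+(1-d)(x,z)$ has optimum $1$,
and it has a fractional solution of cost $0$ that uses two points at distance $1$.
\item Agreement of the marginals on single variables does not suffice. Let $E$ be
the adjacency function of the countable random graph. Then $\vcsp(\{E,1-E\})$ is in
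P, since each pair of variables can be optimised separately. The instance
$E(x,y)+(1-E)(x,y)$ has optimum $1$, whereas its basic relaxation has value $0$.
\end{enumerate}
\end{remark}

Following~\cite{BMV}, we say that a finite rational-valued language can be
\emph{sampled efficiently} if a polynomial-time algorithm, given an instance,
produces the tables of the cost functions on a finite set $A\subseteq D$ that
contains the values of some optimal assignment.

\begin{corollary}\label{cor:sampling}
Let $\Gamma$ be a finite, rational-valued, discrete, locally bounded language that
can be sampled efficiently. Then $\vcsp(\Gamma)$ is in P or NP-hard. This applies to
every finite set of rational-valued cost functions of finite range whose level sets
are first-order definable in $(\Z;<)$.
\end{corollary}

\begin{proof}
The relaxation restricted to $A$ is a linear program of polynomial size whose value
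lies between $\lp(\phi)$ and $\opt(\phi)$. So the first claim follows from
Theorem~\ref{thm:main}. For $(\Z;<)$, quantifier elimination gives a $q$ such that
all costs depend only on the differences of the arguments, truncated to $[-q,q]$.
Shrinking all larger gaps to $q$ shows that $A=\{0,\dots,qn\}$ works for $n$
variables.
\end{proof}

The next three sections prepare the proof of Theorem~\ref{thm:main}.

\section{Symmetry Breaking}

An instance of \textsc{Label Cover} is a bipartite graph with a map
$\pi_{uw}\colon[n]\to[n']$ for each edge $uw$. A labelling $\lambda$ assigns elements
of $[n]$ to the left vertices and elements of $[n']$ to the right vertices. It
\emph{satisfies} $uw$ if $\pi_{uw}(\lambda(u))=\lambda(w)$.

\begin{theorem}[\cite{ALMSS,Raz}]\label{thm:lc}
For every $\xi>0$ there are $n,n'$ for which it is NP-hard to distinguish instances
in which all edges can be satisfied from instances in which every labelling
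satisfies at most a fraction $\xi$ of the edges.
\end{theorem}

\begin{proposition}\label{prop:hard}
Let $\Gamma$ be a discrete language that breaks symmetry. Then condition~$(1)$ of
Theorem~\ref{thm:main} fails, and both hardness conclusions of that theorem hold.
\end{proposition}

\begin{proof}
Let $\phi$, $\sigma$ and $N$ witness symmetry breaking. Let $V$ be the set of
variables of $\phi$, and let $\Gamma'$ consist of the cost functions in $\phi$.

\emph{Step 1: generic weights.}
Perturb the weights, keeping them $\sigma$-invariant. Atoms are discrete and weights
are positive, so only finitely many vectors $(\alpha(s))_\alpha$ can be optimal for
weights close to the given ones. For a small enough perturbation, every new optimal
assignment was therefore optimal before. By avoiding finitely many hyperplanes, we
can choose rational weights such that
\begin{equation}\label{eq:conserved}
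\text{for each $\sigma$-orbit $O$ of atoms, }\sum_{\alpha\in O}\alpha(s)
\text{ is the same for all optimal } s.
\end{equation}
After scaling, the weights are integers. Put $f=\phi-\opt(\phi)$.

\emph{Step 2: a distance.}
Let $U$ be the set of variables moved by $\sigma$. For assignments $s,s'$ that agree
outside $U$, put
\[
\eq(s,s')=\sum_{T\subseteq U}f(s_T),
\]
where $s_T$ equals $s$ on $T$ and $s'$ elsewhere. Then
$\eq(\sigma s,\sigma s')=\eq(s,s')$, and $\eq(s,s)=0$ for optimal $s$.

A variable in $U$ occurs in at most one atom of each orbit, by the last condition in
Definition~\ref{def:rotation}. By~\eqref{eq:conserved}, two optimal assignments that
differ in a single variable of $U$ thus give the same value to every atom. Hence, if
$\eq(s,s')=0$, then $s$ and $s'$ are optimal and give the same value to every atom.

Let $d(s,s')$ be the minimum of $\sum_{i<\ell}\eq(s_i,s_{i+1})$ over all chains
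$s=s_0,\dots,s_\ell=s'$, $\ell\geq0$, of assignments that agree outside $U$. The
minimum exists by discreteness, and $d$ satisfies the triangle inequality. Let
$\delta$ be the least positive value of $f$. Every positive value of $d$ is at least
$\delta$. As no optimal assignment is balanced,
\[
L=\min\{d(s,\sigma s)\mid s\text{ optimal}\}\geq\delta .
\]
Fix an assignment $a$ and a chain of length $\ell$ that attain $L$. Let
$d_\ell\geq d$ be the minimum over chains of length exactly $\ell$. This function is
expressible, and $d_\ell(\sigma^ja,\sigma^{j+1}a)=L$ and
$d_\ell(\sigma^ja,\sigma^ja)=0$ for all $j$. In what follows, all copies of $V$ share
the variables outside $U$.

\emph{Step 3: the relaxation is not exact.}
On three copies of $V$ consider
\[
\eq(x^0,x^1)+\eq(x^1,x^2)+\eq(x^2,\sigma x^0).
\]
Its optimum is positive, since value $0$ would give an optimal $x^0$ with
$d(x^0,\sigma x^0)=0$. For the atoms of each of the three summands, use the
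distribution in which both arguments of $\eq$ equal $\sigma^ja$, with $j\in\Z_N$
uniform. Each copy of $V$ has the same marginal in the two summands that contain it.
So this is a fractional solution of cost $0$.

\emph{Step 4: the reduction.}
Apply Theorem~\ref{thm:lc} with $\xi<\delta/(2NL)$, and consider an instance with
edge set $E$. Take a copy $F_u(x)$ of $V$ for each left vertex $u$ and
$x\in\Z_N^n$, and a copy $F_w(y)$ for each right vertex $w$ and $y\in\Z_N^{n'}$.
Identify variables so that
\[
F_u(x+\one)=\sigma F_u(x)\qquad\text{and}\qquad
F_w(y)=F_u(y\circ\pi_{uw})\quad(uw\in E).
\]
Here $\one$ is the all-ones vector; we write $e_i$ for the unit vectors and $\one_I$
for $\sum_{i\in I}e_i$. Put $\theta=N^nL$, choose an integer $M>\theta/\delta$, and
let
\[
\Psi=\sum_{uw\in E}\Psi_u,\qquad
\Psi_u=M\sum_x f(F_u(x))+\sum_x\sum_{i=1}^n d_\ell(F_u(x),F_u(x+e_i)).
\]
Written out with auxiliary variables, and up to an additive constant for each edge,
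$\Psi$ is a $\Gamma'$-instance with a constant number of summands per edge.

If $\lambda$ satisfies all edges, put $F_z(x)=\sigma^{x_{\lambda(z)}}a$ for every
vertex $z$. This respects the identifications and gives $\Psi_u=\theta$ for all $u$.

\emph{Step 5: soundness.}
Fix any assignment and a left vertex $u$, and write $F=F_u$. If some $F(x)$ is not
optimal, then $\Psi_u>\theta$. Otherwise, give the step from $x$ to $x+e_i$ the
length $c_i(x)=d(F(x),F(x+e_i))$. An ordering of $[n]$ defines, for each $x$, a path
from $x$ to $x+\one$. Its length is at least $d(F(x),\sigma F(x))\geq L$. For a fixed
ordering, these $N^n$ paths use each pair $(x,i)$ exactly once. So
$\Psi_u\geq\theta$ in all cases.

Call $u$ \emph{tight} if $\Psi_u=\theta$. Then all these paths, for all orderings,
have length exactly $L$. By the triangle inequality, every path from $x$ to
$x+\one_I$ that adds each $e_i$, $i\in I$, once has length $d(F(x),F(x+\one_I))$. In
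particular $c_i(x)+c_j(x+e_i)=c_j(x)+c_i(x+e_j)$. Hence there is a function
$h\colon\Z^n\to\R$ with $h(x+e_i)-h(x)=c_i(x\bmod N)$. Its increments are periodic,
so
\[
W_i=h(x+Ne_i)-h(x)
\]
does not depend on $x$. Each $W_i$ is $0$ or at least $\delta$, and for
$I\subseteq[n]$,
\begin{equation}\label{eq:periods}
\sum_{i\in I}W_i=\sum_{t\in\Z_N}d\bigl(F(t\one_I),F((t+1)\one_I)\bigr).
\end{equation}
In particular $\sum_iW_i=NL$. For an edge $uw$ and $I=\pi_{uw}^{-1}(j)$, the
right-hand side of~\eqref{eq:periods} equals
$W'_j=\sum_t d(F_w(te_j),F_w((t+1)e_j))$, which depends only on $w$ and $j$.

Independently, label each tight $u$ by $i$ with probability $W_i/(NL)$, and each
neighbour $w$ of a tight vertex by $j$ with probability $W_j'/(NL)$. An edge with a
tight left end is satisfied with probability
$\sum_j(W'_j/(NL))^2\geq\delta/(NL)$. Suppose that no labelling satisfies more than a
fraction $\xi$ of the edges. Then at least half of the edges have a left end that is
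not tight. By discreteness, such a left end has $\Psi_u\geq\theta+\eta$ for a
constant $\eta>0$.

Thus it is NP-hard to distinguish $\opt(\Psi)=\theta|E|$ from
$\opt(\Psi)\geq(\theta+\eta/2)|E|$. A suitable fixed rational multiple of $|E|$
serves as the threshold, and both hardness claims follow.
\end{proof}

\section{Faces and Types}

In this section $\Gamma$ is discrete and locally bounded, with $\beta$ as in
Definition~\ref{def:tame}. We reserve a \emph{base variable} $o$. Sets of variables
are finite and do not contain $o$, but an assignment on $X$ is now a map
$X\cup\{o\}\to D$. Renamings of variables fix $o$.

Let $\mathcal E_X$ be the set of expressible functions of assignments on $X$. It is
closed under sums, multiplication by non-negative reals, and addition of constants.
It contains
\[
\nu_X=\sum_{x\in X\cup\{o\}}\beta(o,x).
\]
Every $f\in\mathcal E_X$ is bounded on each sublevel set of $\nu_X$, as one sees by
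giving all auxiliary variables the value of $o$.

Let $P_X$ be the closure, in the product space $\R^{\mathcal E_X}$, of the set of
vectors $(f(s))_{f}$, where $s$ ranges over the assignments on $X$. We write $f(p)$
for the $f$-coordinate of $p\in P_X$. By discreteness, any finitely many coordinates
of $p$ are attained simultaneously by an assignment, and every condition on finitely
many coordinates defines a clopen set. The sublevel sets of $\nu_X$ in $P_X$ are
compact.

Call $f\in\mathcal E_X$ \emph{proper} if $\nu_X$ is bounded on each sublevel set of
$f$; these sets are then compact. For languages of finite range we may take
$\beta=0$, so that $P_X$ is compact and every function is proper.

For $Y\subseteq X$, the inclusion $\mathcal E_Y\subseteq\mathcal E_X$ gives a
continuous restriction map $p\mapsto p|_Y$. We say that $p$ \emph{extends} $p|_Y$.
Let $f^Y\in\mathcal E_Y$ be obtained from $f\in\mathcal E_X$ by minimising over
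$X\setminus Y$. If $f$ is proper, then so is $f^Y$, and
\begin{equation}\label{eq:projection}
f^Y(q)=\min\{f(p)\mid p\in P_X,\ p|_Y=q\}\qquad(q\in P_Y).
\end{equation}
Indeed, $f(p)\geq f^Y(p|_Y)$ for all $p$. Conversely, approximate $q$ by assignments
with the same value of $f^Y$, extend them optimally, and take a cluster point in the
compact set $\{f=f^Y(q)\}$.

We write $\Opt(C,f)$ for the set of minimisers of $f$ on $C\subseteq P_X$, and
$\Opt(f)$ for $\Opt(P_X,f)$. For $B\subseteq P_X$ and $B'\subseteq P_Y$ we put
\[
B\bowtie B'=\{t\in P_{X\cup Y}\mid t|_X\in B,\ t|_Y\in B'\}.
\]

\begin{definition}
A \emph{face} of $P_X$ is a non-empty intersection of one or more sets $\Opt(f)$
with $f\in\mathcal E_X$ proper. A \emph{type} on $X$ is a point $p\in P_X$ such that
$\{p\}$ is a face.
\end{definition}

\begin{lemma}\label{lem:faces}
Let $C$ be a face of $P_X$.
\begin{enumerate}
\item[(a)] For every open set $O\supseteq C$ there is a proper $f$ with
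$C\subseteq\Opt(f)\subseteq O$.
\item[(b)] $\Opt(C,g)$ is a face for every $g\in\mathcal E_X$.
\item[(c)] The image $C|_Y$ is a face for every $Y\subseteq X$.
\item[(d)] If $B$ is a face of $P_Y$, for any $Y$, and $C|_{X\cap Y}$ meets
$B|_{X\cap Y}$, then $C\bowtie B$ is a face.
\item[(e)] $C$ contains a type. For $Y\subseteq X$, the types in $C|_Y$ are exactly
the restrictions of the types in $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\Opt(f)$ meets $\Opt(g)$, then their intersection is $\Opt(f+g)$. So $C$ is the
intersection of a downward directed family of compact sets $\Opt(f)$. This
gives~(a).

For~(b), choose $f$ with $C\subseteq\Opt(f)\subseteq\{g\geq\min_Cg\}$. Then
$\Opt(C,g)=C\cap\Opt(Mf+g)$ for large $M$.

For~(c), we have $\Opt(f)|_Y=\Opt(f^Y)$ by~\eqref{eq:projection}, and restriction
commutes with directed intersections of compact sets.

For~(d), let $C\subseteq\Opt(f)$ and $B\subseteq\Opt(g)$, with $f\in\mathcal E_X$ and
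$g\in\mathcal E_Y$ proper. Some point of $P_{X\cap Y}$, and hence some assignment,
minimises both $f^{X\cap Y}$ and $g^{X\cap Y}$. Extending this assignment separately
to $X$ and to $Y$ shows that $\Opt(f)\bowtie\Opt(g)=\Opt(f+g)$. The function $f+g$ is
proper on $X\cup Y$, and $C\bowtie B$ is the directed intersection of these non-empty
compact sets.

For~(e), Zorn's lemma and compactness give a minimal face inside $C$. By~(b), every
function is constant on it, so it is a point. Restrictions of types are types by~(c).
If $q\in C|_Y$ is a type, then $C\bowtie\{q\}$ is a face by~(d), so it contains a
type.
\end{proof}

We note three consequences. The minimum of an expressible function on a face is
attained at a type. Two types that agree on their common variables extend to a
common type. For distinct types $p,p'$ on $X$, part~(a) gives $g\in\mathcal E_X$ with
$g(p)=0$ and $g(p')=1$; by symmetry, every real function on $\{p,p'\}$ is the
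restriction of a member of $\mathcal E_X$.

The next lemma is the analogue of a step of the simplex method.

\begin{lemma}\label{lem:edge}
Let $p$ be a type in a face $C\subseteq P_X$, and let $v\in\mathcal E_X$ satisfy
$v(p)>\min_Cv$. Then some face $C'\subseteq C$ contains exactly two types, namely $p$
and a type $p'$ with $v(p')<v(p)$.
\end{lemma}

\begin{proof}
By Zorn's lemma and compactness, there is a minimal face $C'\subseteq C$ that
contains $p$ and meets the closed set $\{v<v(p)\}$. Let $k\in\mathcal E_X$ with
$p\in\Opt(k)$, and put
\[
\kappa=\min\left\{\frac{k(q)-k(p)}{v(p)-v(q)}\ \middle|\ q\in C',\ v(q)<v(p)\right\}
\geq0 .
\]
The minimum exists because $k$ and $v$ take finitely many values on $C'$. The face
$\Opt(C',k+\kappa v)$ contains $p$ and meets $\{v<v(p)\}$. Hence $k+\kappa v$ is
constant on $C'$.

Now let $g\in\mathcal E_X$ be arbitrary. Choose $f$ with
$p\in\Opt(f)\subseteq\{g=g(p)\}$. For large $M$, the point $p$ minimises both $Mf$
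and $Mf+g$. So $g$ is an affine function of $v$ on $C'$. In particular, a point of
$C'$ is determined by its value of $v$.

Each type in $C'$ minimises some function that is not constant on $C'$. It is
therefore the minimum point or the maximum point of $v$ on $C'$. The minimum point
$p'$ is a type by Lemma~\ref{lem:faces}(b), and $p$ must be the maximum point.
\end{proof}

\section{Amalgamation and Invariance}

In this section $\Gamma$ is discrete, is locally bounded, and does not break
symmetry.

Suppose that the variables are divided into \emph{sorts}, with infinitely many
variables of each sort. A \emph{cell} is a set of variables of pairwise distinct
sorts. If two cells have the same sorts, we identify their types and their
expressible functions along the sort-preserving bijection.

Let $(p,p')$ and $(q,q')$ each be a pair of distinct types on a cell. We write
\[
(p,p')\sim(q,q')
\]
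if they can be placed on cells $X$ and $Y$, possibly overlapping, so that for some
face $C\subseteq P_{X\cup Y}$,
\[
\{(t|_X,t|_Y)\mid t\in C\text{ a type}\}=\{(p,q),(p',q')\}.
\]
By Lemma~\ref{lem:faces}(c,e), a face on a larger set of variables serves equally
well. The relation $\sim$ is symmetric, and it is preserved when both pairs are
reversed. It is also transitive. To see this, rename variables so that two witnessing
faces live on sets $X\cup Y$ and $Y\cup Z$ with intersection $Y$, and combine them
by $\bowtie$. Both required patterns occur by Lemma~\ref{lem:faces}(d).

The absence of symmetry breaking is used only in the following lemma, which holds
for every division into sorts.

\begin{lemma}\label{lem:xor}
There are no distinct types $p,p'$ with $(p,p')\sim(p',p)$.
\end{lemma}

\begin{proof}
Suppose that $C\subseteq P_{X\cup Y}$ witnesses such a relation. Choose $g$ with
$g(p)=0$ and $g(p')=1$. The function $g(X)+g(Y)$ equals $1$ on all types in $C$.
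Replacing $C$ by the set of its minimisers on $C$, we keep the same types and may
assume that it equals $1$ on all of $C$. Choose a proper $\rho$ with minimum $0$ such
that
\[
C\subseteq\Opt(\rho)\subseteq\{g(X)+g(Y)=1\}.
\]
Let $\delta>0$ be a lower bound for the positive values of $\rho$. Let $b_0$ bound
the functions $\beta(o,x)$, $x\in X\cup Y\cup\{o\}$, on $\Opt(\rho)$. Let $b$ bound
$\rho$ on all assignments for which these functions are at most $b_0$. Fix an odd
$N\geq3$ with $N>b/\delta$. Take copies $X_i$ of $X$, for $i\in\Z_{3N}$, that
pairwise intersect in $X\cap Y$, and put
\[
\psi=\sum_{i\in\Z_{3N}}\rho(X_i,X_{i+1}).
\]

Let $k\in\mathcal E_X$ have minimum $0$ and vanish on $C|_X$. We claim that some
assignment satisfies $\psi=0$ and $k(X_0)=0$. Note that $N$ does not depend on $k$.
After scaling, $k$ has no value in $(0,\delta)$. By repeated use of
Lemma~\ref{lem:faces}(d), there is a type that restricts alternately to $p$ and $p'$
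on $X_0,\dots,X_{3N-1}$, and that lies in $C$ on $X_i\cup X_{i+1}$ for
$0\leq i<3N-1$. At this type, all summands of
\[
\psi_k=\psi+\sum_ik(X_i)
\]
vanish except $\rho(X_{3N-1},X_0)$, which is at most $b$. So $\opt(\psi_k)\leq b$.

Write $\psi_k$ as an expression, with separate auxiliary variables for each summand.
The shift $i\mapsto i+3$ is a rotation of this expression, because each atom belongs
to a summand that involves at most two consecutive copies. In a balanced optimal
assignment, the $N$ periods have equal cost, which is at most $b/N<\delta$. Hence all
summands vanish, and the claim follows.

Thus $\Opt(\psi)=\{\psi=0\}$. By the claim and compactness, the faces
$\Opt(\psi)|_{X_0}$ and $C|_X$ meet. Their intersection contains a type, which is $p$
or $p'$. On the other hand, $\psi=0$ implies $g(X_i)+g(X_{i+1})=1$ around a cycle of
odd length, and hence $g(X_0)=1/2$. This is a contradiction.
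\end{proof}

\begin{proposition}\label{prop:helly}
Let $C$ be a face of $P_V$, and let $p_1,\dots,p_n$ be types on subsets
$X_1,\dots,X_n$ of $V$. If $p_i$ and $p_j$ have a common extension in $C$ for all
$i,j$, then $p_1,\dots,p_n$ have a common extension in $C$.
\end{proposition}

\begin{proof}
It suffices to treat $n=3$. Indeed, for larger $n$ this case shows that
$p_1,\dots,p_{n-1}$ satisfy the hypothesis in the face $C\bowtie\{p_n\}$, and we
conclude by induction. Choose the sorts so that $V$ is a cell. Consider the faces
\[
Z=(C\bowtie\{p_2\})|_{X_1}\cap(C\b\!owtie\{p_3\})|_{X_1}
\]
\end{proof}
\end{document}
```

The document above breaks off in the proof of Proposition 6.2. The following replaces everything from the start of that proof to the end.

```latex
\begin{proof}
It suffices to treat $n=3$. Indeed, for larger $n$ this case shows that
$p_1,\dots,p_{n-1}$ satisfy the hypothesis in the face $C\bowtie\{p_n\}$, and we
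conclude by induction. Choose the sorts so that $V$ is a cell. Consider the faces
\[
Z=(C\bowtie\{p_2\})|_{X_1}\cap(C\bowtie\{p_3\})|_{X_1},\qquad
Z'=(C\bowtie\{p_2\}\bowtie\{p_3\})|_{X_1}\subseteq Z .
\]
We have $p_1\in Z$. Suppose that $p_1\notin Z'$. By Lemma~\ref{lem:faces}(a) there is
$v\in\mathcal E_{X_1}$ with $v(p_1)<\min_{Z'}v$. Let $q$ be a type in $\Opt(Z',v)$.
Lemma~\ref{lem:edge} gives a face $B_1\subseteq Z$ with exactly two types $q,q'$,
where $v(q')<v(q)$. Hence $q'\in Z\setminus Z'$.

Let $t\in C$ be a type extending $q$, $p_2$ and $p_3$. The face
$C\bowtie B_1\bowtie\{p_3\}$ contains $t$ and an extension of $q'$. By
Lemma~\ref{lem:edge} it contains a face with exactly two types $t,t_2$, where
$t_2|_{X_1}=q'$. Since $q'\notin Z'$, the type $p_2'=t_2|_{X_2}$ differs from $p_2$.
Therefore
\[
(q,q')\sim(p_2,p_2'),
\]
and some face $B_2$ of $P_{X_2}$ has exactly the types $p_2,p_2'$. Symmetrically, we
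obtain $p_3'\neq p_3$ with $(q,q')\sim(p_3,p_3')$, a face $B_3$ with exactly the types
$p_3,p_3'$, and a type $t_3\in C$ extending $q'$, $p_2$ and $p_3'$.

Now restrict the types of the face $C\bowtie\{q'\}\bowtie B_2\bowtie B_3$ to $X_2$
and $X_3$. The patterns $(p_2',p_3)$ and $(p_2,p_3')$ occur, by $t_2$ and $t_3$. The
pattern $(p_2,p_3)$ does not occur, since $q'\notin Z'$. On this face minimise
$g_2+g_3$, where $g_i(p_i)=0$ and $g_i(p_i')=1$. The resulting face shows that
$(p_2,p_2')\sim(p_3',p_3)$. By transitivity $(q,q')\sim(q',q)$, contrary to
Lemma~\ref{lem:xor}.
\end{proof}

We now pass from rotations to arbitrary finite groups, and from values of atoms to
types.

\begin{proposition}\label{prop:invariant}
Let a finite group $G$ act on $V$, and let $\phi$ be a $G$-invariant expression with
variables in $V$. Give two variables of $V$ the same sort precisely when they lie in
the same orbit. Then there is a type $t$ on $V$ with $\phi(t)=\opt(\phi)$ such that
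$t|_{gX}=t|_X$ for every cell $X\subseteq V$ and every $g\in G$.
\end{proposition}

\begin{proof}
For large $M$, the set $\Opt(M\phi+\nu_V)$ is a $G$-invariant face contained in
$\Opt(\phi)$. Let $\Phi$ be a minimal $G$-invariant face inside it. By
Lemma~\ref{lem:faces}(b), every $G$-invariant member of $\mathcal E_V$ is constant on
$\Phi$. We show that all types in $\Phi$ agree on each cell. As $\Phi$ is invariant,
any of its types is then as required.

Suppose otherwise, and let $X$ be a smallest cell on which two types of $\Phi$
differ. Apply Lemma~\ref{lem:edge} with a function in $\mathcal E_X$ that separates
them. This gives a face inside $\Phi$ with exactly two types $t,t'$, and these differ
on $X$. Let $X=X_1,\dots,X_n$ be the distinct $G$-translates of $X$, and put
$p_i=t|_{X_i}$ and $p_i'=t'|_{X_i}$. Regard all of these as types on $X$. We record
three facts.
\begin{enumerate}
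\item[(i)] All the $p_i$ and $p_i'$ agree on every proper subset of $X$. This follows
from the minimality of $X$ and the invariance of $\Phi$.
\item[(ii)] The pairs $(p_i,p_i')$ with $p_i\neq p_i'$ are all related by $\sim$, and
each of them is the set of types of a face $B_i$.
\item[(iii)] For $h\in\mathcal E_X$, the invariant function $\sum_ih(X_i)$ is constant
on $\Phi$. In particular, $\sum_i\bigl(h(p_i')-h(p_i)\bigr)=0$.
\end{enumerate}

Since $p_1'\neq p_1$, fact~(iii) shows that $p_1',p_2,\dots,p_n$, placed on
$X_1,\dots,X_n$, have no common extension in $\Phi$. By
Proposition~\ref{prop:helly}, two of them already have none. In view of $t$ and $t'$,
we may assume that these two are $p_1'$ and $p_2$, and then $p_2\neq p_2'$. Choose a
proper $f\geq0$ in $\mathcal E_{X_1\cup X_2}$ that vanishes on $\Phi|_{X_1\cup X_2}$
and is positive on $\{p_1'\}\bowtie\{p_2\}$.

Let $\mathcal P=\{p_1,p_1',\dots,p_n,p_n'\}$. For $p,q\in\mathcal P$, place $p$ on
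$X_1$ and $q$ on $X_2$. By~(i), the set $\{p\}\bowtie\{q\}$ is a face. Let $F(p,q)$
be the minimum of $f$ on it, and put
\[
J_i=F(p_i',p_2)+F(p_i,p_2')-F(p_i,p_2)-F(p_i',p_2').
\]
We have $F(p_1,p_2)=F(p_1',p_2')=0<F(p_1',p_2)$, so $J_1>0$.

Next, $J_i\geq0$ for every $i$. Suppose that $J_i<0$, so that $p_i\neq p_i'$. Add to
$f$ a function of $X_1$ and a function of $X_2$ in such a way that the minima over
$(p_i,p_2)$ and $(p_i',p_2')$ become equal, and so do the minima over $(p_i',p_2)$
and $(p_i,p_2')$. This leaves $J_i$ unchanged, so the second common value is the
smaller one. Minimising over $B_i\bowtie B_2$, with $B_i$ placed on $X_1$, gives
$(p_i,p_i')\sim(p_2',p_2)$. Together with~(ii), this contradicts
Lemma~\ref{lem:xor}.

Finally, fix $q\in\{p_2,p_2'\}$. We claim that $F(\cdot,q)$ agrees on $\mathcal P$
with a member of $\mathcal E_{X_1}$. For $p\in\mathcal P$, the set
\[
\{s\in P_{X_1\cup X_2}\mid s|_{X_1}=p,\ f(s)<F(p,q)\}
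\]
is compact, and its image in $P_{X_2}$ avoids $q$. By Lemma~\ref{lem:faces}(a), some
$k\geq0$ in $\mathcal E_{X_2}$ vanishes at $q$ and is positive on these finitely many
images. By~\eqref{eq:projection}, we get $(f+Mk)^{X_1}(p)=F(p,q)$ for all
$p\in\mathcal P$ once $M$ is large. This proves the claim.

Now~(iii) yields $\sum_iJ_i=0$. This contradicts $J_1>0$ and $J_i\geq0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:hard} gives $(1)\Rightarrow(3)$, and it gives hardness when
$(3)$ fails.

$(3)\Rightarrow(1)$: Let $\phi$ be as in~\eqref{eq:expression}, with scopes $S_i$ and
$V=\bigcup_iS_i$. Let $(\mu_i)$ be a fractional solution, with values in a finite set
$A\subseteq D$. We show that its cost is at least $\opt(\phi)$. The fractional
solutions over $A$ form a rational polytope. So we may assume that all probabilities
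are multiples of $1/n$.

A \emph{listing} of $\mu_i$ is a sequence $s=(s^1,\dots,s^n)$ in $A^{S_i}$ whose
empirical distribution is $\mu_i$. On the set of variables $V\times A^n$, it
determines the set
\[
X_s=\{(v,(s^1(v),\dots,s^n(v)))\mid v\in S_i\}
\]
and a copy of $\alpha_i$ with scope $X_s$. Let $\tilde\phi$ be obtained from $\phi$
by replacing each $\alpha_i$ with the average of its copies over all listings. The
assignment $(v,x)\mapsto x_1$ gives $\tilde\phi$ exactly the cost of $(\mu_i)$.

The symmetric group on $[n]$ acts on $V\times A^n$ and preserves $\tilde\phi$. It is
transitive on the listings of each $\mu_i$, and every $X_s$ is a cell. Let $t$ be
given by Proposition~\ref{prop:invariant}. Then $t|_{X_s}$, read as a type $p_i$ on
$S_i$, does not depend on the listing $s$ of $\mu_i$.

Since $\mu_i$ and $\mu_j$ have the same marginal on $S_i\cap S_j$, they have listings
that agree there. Hence $p_i$ and $p_j$ agree on $S_i\cap S_j$. In particular, each
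$v\in V$ receives a well-defined type $q_v$. Combining the faces $\{q_v\}$ by
$\bowtie$ gives a face $C$ of $P_V$, in which any two of the $p_i$ have a common
extension by Lemma~\ref{lem:faces}(d). By Proposition~\ref{prop:helly}, some $p\in C$
extends all the $p_i$. Therefore
\[
\opt(\phi)\leq\phi(p)=\tilde\phi(t)=\opt(\tilde\phi),
\]
and the right-hand side is at most the cost of $(\mu_i)$.

$(3)\Rightarrow(2)$: Fix $k,V,A,\mathcal A$ as in Definition~\ref{def:local}. Local
operations are the same as assignments to the variables $V\times A^k$. For
$\alpha\in\mathcal A$ and $s=(s^1,\dots,s^k)\in(A^V)^k$, the map
$f\mapsto\alpha(f(s))$ is an atom $\alpha[s]$ on these variables. Put
$m(\alpha,s)=\frac1k\sum_j\alpha(s^j)$.

Let $y(\alpha,s)\geq0$ be arbitrary, and let $\bar y$ be its average under the
symmetric group on $[k]$. At each projection, the invariant expression
$\sum\bar y(\alpha,s)\,\alpha[s]$ has the value $\sum y(\alpha,s)\,m(\alpha,s)$. The
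scope of each $\alpha[s]$ is a cell. So Proposition~\ref{prop:invariant} yields a
local operation $f$ that has property~(ii) of Definition~\ref{def:local} and
satisfies
\[
\sum y(\alpha,s)\,\alpha(f(s))\leq\sum y(\alpha,s)\,m(\alpha,s).
\]
Consider the vectors $(\alpha(f(s)))_{\alpha,s}$ of all operations with
property~(ii). By discreteness and Dickson's lemma, each of them lies above one of
finitely many minimal ones. Since $y$ was arbitrary, Farkas' lemma shows that some
convex combination of the minimal vectors lies below $m$. This is the required
distribution $\omega$.

$(2)\Rightarrow(3)$: Let $\sigma$ be a rotation of $\phi$ with cycles of length $1$
or $N$, and let $s$ be an optimal assignment. Let $V$ be the set of cycles, and write
$[u]$ for the cycle of a variable $u$. For an atom $\alpha$ of $\phi$, let
$\bar\alpha$ be its image under $u\mapsto[u]$. Apply~$(2)$ to these images, with
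$k=N$ and with $A$ the range of $s$. Draw $f$ from $\omega$ and put
\[
s_f(u)=f_{[u]}\bigl(s(u),s(\sigma u),\dots,s(\sigma^{N-1}u)\bigr).
\]
The map $u\mapsto[u]$ is injective on the scope of $\alpha$. So there are
$s^0,\dots,s^{N-1}\in A^V$ with $s^j([u])=s(\sigma^ju)$ for all $u$ in that scope.
Then
\[
\alpha(s_f)=\bar\alpha(f(s^0,\dots,s^{N-1}))
=\bar\alpha(f(s^1,\dots,s^{N-1},s^0))=\alpha(\sigma s_f).
\]
Thus $s_f$ is balanced. Its expected cost is at most
$\frac1N\sum_j\phi(\sigma^js)=\opt(\phi)$, so it is optimal.
\end{proof}

\section{Weighted Polymorphisms and Complexity}

We recall the terminology of~\cite{SV}. A $k$-ary \emph{weighting} is a finitely
supported real function $\omega$ on the operations $D^k\to D$ that has sum $0$ and is
negative only on projections. It \emph{improves} $\gamma\colon D^r\to\R$ if
$\sum_f\omega(f)\gamma(f(x^1,\dots,x^k))\leq0$ for all $x^1,\dots,x^k\in D^r$. The
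set of weightings that improve every member of $\Gamma$ is denoted by
$\wpol(\Gamma)$. By~\cite[Proposition~3.3 and Theorem~4.2]{SV}, over an infinite
domain these weightings also improve every pointwise limit of functions expressible
in $\Gamma$ with rational coefficients.

\begin{theorem}\label{thm:universal}
There is a countable set $D$ and, for every $L\subseteq\{a,b\}^*$, a finite language
$\Gamma_L$ over $D$, consisting of unary and binary $\{0,1,2\}$-valued cost
functions, such that
\begin{enumerate}
\item[$(1)$] $\wpol(\Gamma_L)$ does not depend on $L$,
\item[$(2)$] $\lp(\phi)=\opt(\phi)$ for every $\Gamma_L$-instance $\phi$, and
\item[$(3)$] $\vcsp(\Gamma_L)$ is polynomial-time Turing equivalent to $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $H$ be the free group on $a,b$, and let $D=H\cup\{\bot\}$. Let $d$ be the path
metric of the star with centre $\bot$ and set of leaves $H$. Extend each permutation
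$\pi$ of $H$ by fixing $\bot$, and put $\gamma_\pi(x,y)=d(\pi x,y)$. Let $\Delta$
consist of the unary function $d(\cdot,1)$ and of four functions $\gamma_\pi$: those
for right multiplication by $a$ and by $b$, and those for the transpositions $(1\ a)$
and $(1\ b)$. Let $\pi_L$ exchange $wa$ and $wb$ for each $w\in L$, and fix all other
elements. Put $\Gamma_L=\Delta\cup\{\gamma_{\pi_L}\}$.

We have $\gamma_{\pi^{-1}}(x,y)=\gamma_\pi(y,x)$ and
$\gamma_{\tau\pi}(x,y)=\min_z(\gamma_\pi(x,z)+\gamma_\tau(z,y))$. Conjugating the two
transpositions by right multiplications gives $(w\ aw)$ and $(w\ bw)$ for all
$w\in H$. These generate all finitely supported permutations of $H$. Hence
$\gamma_{\pi_L}$ is a pointwise limit of functions expressible in $\Delta$. So
$\wpol(\Gamma_L)=\wpol(\Delta)$, which proves~$(1)$.

Given a word $w$, start with $d(x_0,1)$ and add a path of right multiplications that
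spells $wa$ and ends in a variable $x$. Add the summand $\gamma_{\pi_L}(x,x)$. The
optimum is $0$ if and only if $w\notin L$. This reduces $L$ to $\vcsp(\Gamma_L)$.

For the remaining claims we adapt the relaxation of~\cite{IWY}. View an instance
$\phi$ as a multigraph on its variables and a root $r$, whose value is fixed to $1$.
A binary summand is an edge $e$ carrying a permutation $\pi_e$; it can also be
traversed backwards, with $\pi_e^{-1}$. A unary summand is an edge from $r$ carrying
the identity. Call a closed walk at $r$ \emph{bad} if its permutation moves $1$. Let
$z^*$ be the minimum of $\sum_ez_e$ over all lengths $z\geq0$ for which every bad
walk has length at least $2$.

Given a fractional solution, let $z_e$ be the expected cost of $e$. Its distributions
can be composed along any walk, because their marginals agree. Along a bad walk, the
triangle inequality shows that the costs add up to at least $2$. Hence
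$z^*\leq\lp(\phi)$.

Now let $z\geq0$ be arbitrary, and take a shortest-path tree from $r$. For $x$ in the
component of $r$, let $h(x)$ be its distance from $r$, and let $\lambda(x)$ be the
image of $1$ along the tree path to $x$. Call an edge $e=(x,y)$ of this component
\emph{conflicting} if $\pi_e\lambda(x)\neq\lambda(y)$. Every bad walk contains a
conflicting edge, and every conflicting edge forms a bad walk together with two tree
paths. So $z$ is feasible if and only if
\begin{equation}\label{eq:conflict}
h(x)+z_e+h(y)\geq2\qquad\text{for every conflicting edge }e=(x,y).
\end{equation}
In particular, bad walks with linearly many edges already define the polyhedron. The
words $\lambda(x)$ have linear length, and can be computed in polynomial time with an
oracle for $L$. This gives a separation algorithm, and the ellipsoid
method~\cite{GLS} computes $z^*$ in polynomial time with that oracle.

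Finally, let $z$ be feasible, and choose $\theta\in(0,1)$ uniformly at random. Assign
$\lambda(x)$ to $x$ if $h(x)<\theta$, and assign $\bot$ to all other variables. Edges
outside the component of $r$ cost nothing. Put $t(x)=\max(1-h(x),0)$. An edge
$e=(x,y)$ of that component that is not conflicting has expected cost
$|t(x)-t(y)|\leq z_e$. A conflicting edge has expected cost $t(x)+t(y)$. If both
terms are positive, this is at most $z_e$ by~\eqref{eq:conflict}; otherwise it equals
$|t(x)-t(y)|\leq z_e$. Thus $\opt(\phi)\leq z^*\leq\lp(\phi)$, which proves $(2)$
and~$(3)$.
\end{proof}

By Ladner's theorem~\cite{Ladner}, if $\mathrm P\neq\mathrm{NP}$, then some
$\vcsp(\Gamma_L)$ is neither in P nor NP-hard.

\section*{Conclusion}

For discrete, locally bounded finite-valued languages over any domain, symmetry
breaking is the only obstruction to exactness of the linear programming relaxation,
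and it always makes approximation NP-hard. Languages with an exact relaxation can
still have any complexity, and their weighted polymorphisms do not detect it.

Two questions remain open. Remark~\ref{rem:sharp} shows that discreteness is needed in
Theorem~\ref{thm:main}, but we do not know whether local boundedness is. We also do
not know whether, for a finite language of finite range, exactness of the relaxation
implies a polynomial-time approximation within $\varepsilon m$ for every fixed
$\varepsilon>0$.

\end{document}
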